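# A phase-crossover speed limit for Euler-Lagrange control with unstructured uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-free autopilots are certified from every initial state on the premise that commands act instantly. This paper determines what remains of that guarantee when a fully actuated Euler-Lagrange system is driven through a known stable linear servo. Let $m_1$ be the lower inertia bound, $c$ the Coriolis bound, and $\omega_\pi$ the frequency at which the all-pass part of the servo lags by $180^\circ$. Put $V^*=m_1\omega_\pi/c$. For any initial kinetic energy below $\frac12m_1V^{*2}$, a filtered boundary-layer law achieves practical tracking, provided that gravity, friction, disturbances and reference motion are small on the time scale of the servo. Over systems of all dimensions, and with arbitrarily small disturbances, no causal controller can raise $V^*$ by more than a multiple of its force limit. For a minimum-phase servo with delay $\tau$, the limit is exactly $\pi m_1/(c\tau)$, even with unlimited force. With bounded force, the limit is infinite if and only if the servo has no delay and at most one right-half-plane zero.

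## I. Introduction

A unified autopilot must work without knowing which vehicle it is mounted on. Li, Liu and Baldi [1], following [2], approach this goal through three properties shared by Euler-Lagrange (EL) systems. Their aim is to dispense with both structural knowledge and a priori bounds on the state. Their analysis applies the command directly to the vehicle, whereas an autopilot acts through computation and servos. Since such dynamics can destabilize adaptive loops [3], it matters whether the aim can be met through a servo at all.

Available results fall into model-based and robust methods. With an exact model, predictors compensate any input delay globally for forward complete systems that are stabilizable without the delay [4]. For uncertain EL-type dynamics, sufficient conditions are known for fast parasitic dynamics [5] and for input delay [6]–[8]. They generally certify a bounded set of initial states for a particular law, and leave open what another law could do. Limits on all feedback laws are known for some discrete-time and sampled uncertain systems [9], but these need not conserve energy. For EL systems, the recent impossibility theorem in [10] concerns PID control with scalar gains.

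This work identifies the limit for the class considered in [1], with full actuation and the same known servo in each channel. The contributions are:

a) An explicit structure-free law that tracks from any initial speed level below $V^*=m_1\omega_\pi/c$, in any dimension, under small forcing (Theorem 1).

b) A converse for all controllers with force limit $U$. Above $V^*$ plus a multiple of $U$, some smooth Lagrangian plant of suitable dimension diverges under an arbitrarily small disturbance (Theorem 2).

c) A converse for delayed servos and unlimited force (Theorem 3). No speed bound can be guaranteed over the class above $\pi m_1/(c\tau)$ in high dimension, or above $200$ times this value in any dimension $n\ge3$.

Section II formulates the problem. Section III gives the design and Section IV the converse results. Section V interprets them for autopilot loops.

**Notations:** $\|\cdot\|$ is the Euclidean or induced norm, $x\cdot y$ the inner product, and $\|\cdot\|_2$ the $L^2$ norm in time. The Laplace variable is $z$. A transfer function $W$ also denotes its causal convolution operator, and $\|W\|_1$ is the total mass of the absolute value of its impulse response. Auxiliary constants are local to each proof.

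## II. Preliminaries and Problem Formulation

Consider the dynamics
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d=p,\qquad p=Wu,\tag{1}$$
with configuration $q\in\mathbb R^n$, command $u\in\mathbb R^n$ and servo force $p$. The matrix $M$ is $C^1$, the terms $C,G,F$ are locally Lipschitz, and $d$ is measurable. The properties used in [1] are the following.

**Property 1:** $\|C(q,\dot q)\|\le c\|\dot q\|$, $\|G(q)\|\le g$, $\|F(\dot q)\|\le f\|\dot q\|$ and $\|d(t)\|\le\bar d$.

**Property 2:** $M$ is symmetric and $m_1I\le M(q)\le m_2I$.

**Property 3:** $\dot M-2C$ is skew-symmetric.

Fix $0<m_1<m_2$ and $c>0$. Let $\mathcal P_n(\delta)$ be the set of $n$-dimensional plants, disturbance included, that satisfy these properties with $g,f,\bar d\le\delta$. An initial state has *level* $V$ if its kinetic energy is at most $\frac12m_1V^2$. This implies $\|\dot q(0)\|\le V$ and leaves $q(0)$ free.

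The servo starts at rest, and in each channel it is
$$W(z)=\mathrm e^{-\tau z}W_0(z),\qquad\tau\ge0,$$
where $W_0$ is real-rational, proper, stable and free of imaginary-axis zeros. Let $\zeta_1,\dots,\zeta_N$ be its right-half-plane zeros, with multiplicity. Factor $W=\Theta W_m$, where $W_m$ is minimum-phase and
$$\Theta(z)=\mathrm e^{-\tau z}\prod_{j=1}^N\frac{\zeta_j-z}{\bar\zeta_j+z}.$$
Then $\Theta(i\omega)=\mathrm e^{-i\vartheta(\omega)}$, with
$$\vartheta(0)=0,\qquad\vartheta'(\omega)=\tau+\sum_j\frac{2\operatorname{Re}\zeta_j}{|i\omega-\zeta_j|^2}.$$
Define $\omega_\pi$ by $\vartheta(\omega_\pi)=\pi$, with $\omega_\pi=\infty$ if there is no solution, and put
$$V^*=m_1\omega_\pi/c.\tag{2}$$
If $\tau=0$, then $\vartheta(\infty)=N\pi$. Hence $V^*=\infty$ exactly when $\tau=0$ and $N\le1$.

A *controller* is any rule that produces a measurable, locally bounded $u$, with $u$ on $[0,t]$ determined by $(q,\dot q)$ on $[0,t]$. If $\tau=0$, we also require some $h>0$, however small, such that $u$ on $[0,(j+1)h)$ is determined by the motion on $[0,jh]$ for all integers $j\ge0$. Nonlinear, adaptive, discontinuous and sampled laws are allowed. The closed loop is solved uniquely step by step, and the energy balance excludes finite escape. A *force limit* $U\in(0,\infty]$ means that the command is saturated at $\|u\|\le U$.

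Call $V$ *admissible* if there is $\delta>0$ with the following property. For every $n$, some controller with force limit $U$ keeps $\|\dot q\|$ below a common finite bound, for all plants in $\mathcal P_n(\delta)$ and all initial states of level $V$. Let $V_{\max}(U)$ be the supremum of the admissible levels.

**Problem:** Determine $V_{\max}(U)$, and find a structure-free law that makes the tracking error $e=q-q_d$ small from as high a level as possible. The reference satisfies $\|\dot q_d\|\le q_m$ and $\|\ddot q_d\|\le q_{mm}$.

## III. Sliding Surface and Control Design

We first derive the error dynamics (Sect. III-A), then construct a filter (Sect. III-B) and close the loop (Sect. III-C). The sliding variable is
$$s=\dot e+\lambda\operatorname{sat}(e),\qquad\operatorname{sat}(e)=\frac{e}{\max\{1,\|e\|\}},\tag{3}$$
with $\lambda>0$. The boundary-layer function $\operatorname{sat}$ is 1-Lipschitz.

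### A. Uncertainty structure

As in [11], let $\dot q_r=\dot q_d-\lambda\operatorname{sat}(e)$. Then
$$M\dot s+Cs=p+\varphi,\qquad\varphi=-M\ddot q_r-C\dot q_r-G-F-d,\tag{4}$$
and, almost everywhere,
$$\|\varphi\|\le g+\bar d+f\|\dot q\|+m_2(q_{mm}+\lambda\|\dot e\|)+c\|\dot q\|(q_m+\lambda\|\operatorname{sat}(e)\|).\tag{5}$$
By Property 3, the term $Cs$ supplies no energy. It can, however, turn $s$ at a rate up to $c\|\dot q\|/m_1$. We therefore seek a filter that dissipates energy on all signals whose rate of change is limited in this way.

### B. Servo compensation

Fix $0<\Omega<\omega_\pi$, and let $r$ be the relative degree of $W_0$. For $0<\varepsilon<1$, define
$$L(z)=\frac{(1-\varepsilon)\mathrm e^{-\varepsilon z}\Theta(z)}{(1+\varepsilon z)^{r+3}},\qquad K=\Big(1+\frac{z^2}{\Omega^2}\Big)\frac{2L}{1+L},\qquad H=\frac KW.\tag{6}$$
The factor $\Theta$ cancels in $H$.

**Lemma 1:** *Let $0<\eta<1/3$. For small $\varepsilon$, the filters $K$ and $H$ are causal with integrable impulse responses, and*
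$$\operatorname{Re}K(i\omega)\ge1-\eta-\omega^2/\Omega^2\qquad\text{for all }\omega.\tag{7}$$
*Moreover, there are $\sigma_0,C_0>0$, independent of $n$ and $T$, with the following property. For $0\le\sigma\le\sigma_0$, Lipschitz $s:[0,T]\to\mathbb R^n$ and $y=\mathrm e^{\sigma t}s$, one has $\|\mathrm e^{\sigma t}Ks\|_2\le C_0\|y\|_2$ and*
$$\int_0^T\mathrm e^{2\sigma t}s\cdot Ks\,dt\ge(1-3\eta)\|y\|_2^2-\frac{\|\dot y\|_2^2}{\Omega^2}-C_0\big(\|y(0)\|^2+\|y(T)\|^2\big).\tag{8}$$
*The $L^2$ norms are taken on $[0,T]$.*

*Proof:* We have $|L|\le1-\varepsilon$ on $\operatorname{Re}z\ge0$. On a slightly larger half-plane, $L$ is analytic and vanishes at infinity, so it is uniformly continuous. Thus $|L|\le1-\varepsilon/2$ on $\operatorname{Re}z\ge-\alpha$ for small $\alpha>0$. There $K$ and $H$ are analytic and $O(1/|z|)$. By the Paley-Wiener theorem, their impulse responses are causal and remain in $L^2$ after multiplication by $\mathrm e^{\alpha t}$. In particular they are integrable.

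On the imaginary axis,
$$\operatorname{Re}K=\Big(1-\frac{\omega^2}{\Omega^2}\Big)(1-D),\qquad D=\frac{1-|L|^2}{|1+L|^2}\ge0.$$
For $|\omega|\ge\Omega$, this is at least $1-\omega^2/\Omega^2$. For $|\omega|\le\Omega$, it is at least $1-\omega^2/\Omega^2-D$. On the latter interval $1+\Theta$ has no zero, because $\Omega<\omega_\pi$. Hence $D\to0$ uniformly there as $\varepsilon\to0$, which proves (7).

Next, $\mathrm e^{\sigma t}Ks=K_\sigma y$, where $K_\sigma(z)=K(z-\sigma)$. For small $\sigma$, the function $K_\sigma$ is bounded on the imaginary axis by a constant $\bar K$, which gives the gain bound. By uniform continuity, it also satisfies (7) with $2\eta$ in place of $\eta$.

Extend $y$ linearly to zero on $[-1,0]$ and $[T,T+1]$. Call the extension $\tilde y$ and the added part $b$. With $B=\|y(0)\|^2+\|y(T)\|^2$, we have $\|b\|_2^2=B/3$ and $\|\dot{\tilde y}\|_2^2=\|\dot y\|_2^2+B$. Parseval's identity gives
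$$\int_{\mathbb R}\tilde y\cdot K_\sigma\tilde y\,dt\ge(1-2\eta)\|y\|_2^2-\Omega^{-2}(\|\dot y\|_2^2+B).$$
This integral differs from the one in (8) by at most $\bar K(2\|y\|_2\|b\|_2+\|b\|_2^2)$. Young's inequality yields (8). ∎

### C. Control law

The proposed law is
$$u=-k\,Hs,\qquad k>0.\tag{9}$$
It is a controller in the sense of Section II, since $H$ contains the factor $\mathrm e^{-\varepsilon z}$.

**Theorem 1:** *Let $0<V<V_1<V^*$ and $U>0$. There are parameters $\Omega,\varepsilon,k,\lambda$ and constants $\delta,\Gamma>0$, depending only on $W,m_1,m_2,c,V,V_1,U$, such that the following holds. For every $n$, every plant in $\mathcal P_n(\delta)$, every reference with $q_m,q_{mm}\le\delta$ and every initial state of level $V$, the law (9) gives $\|u\|\le U$ and $\|\dot q\|<V_1$ at all times, and*
$$\limsup_{t\to\infty}(\|e\|+\|\dot e\|)\le\Gamma\theta_0,\qquad\theta_0=g+\bar d+fq_m+cq_m^2+m_2q_{mm}.$$

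*Proof:* Let $\Omega_1=cV_1/m_1$ and pick $\Omega\in(\Omega_1,\omega_\pi)$. Choose $\eta>0$ with
$$(1+\eta)(\Omega_1+\eta)^2\le(1-6\eta)\Omega^2,$$
and take $\varepsilon$ from Lemma 1. Put $\sigma=k\eta/m_2$ and $\xi=2kC_0/m_1$. Fix $k$ so small that
$$\sigma\le\sigma_0,\quad\sigma+\frac{kC_0}{m_1}\le\eta,\quad\xi<1,\quad\frac{1+\xi}{1-\xi}V^2<V_1^2,\quad k\|H\|_1V_1\le U.$$

*Step 1: energy estimate.* Consider an interval $[0,T]$ on which $\|\dot q\|\le V_1$. Let $y=\mathrm e^{\sigma t}s$ and $\varphi_\sigma=\mathrm e^{\sigma t}\varphi$. Since $p=-kKs$, equation (4) gives
$$\|\dot y\|_2\le(\Omega_1+\eta)\|y\|_2+\|\varphi_\sigma\|_2/m_1.$$
Consequently, for a constant $C_1$,
$$\Omega^{-2}\|\dot y\|_2^2\le(1-6\eta)\|y\|_2^2+C_1\|\varphi_\sigma\|_2^2.\tag{10}$$
Let $\mathcal E=\frac12s^TMs$. Property 3 gives $\dot{\mathcal E}=-k\,s\cdot Ks+s\cdot\varphi$. Also,
$$2\sigma\mathcal E\le k\eta\|s\|^2,\qquad s\cdot\varphi\le k\eta\|s\|^2+\frac{\|\varphi\|^2}{4k\eta}.$$
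Integrate the derivative of $\mathrm e^{2\sigma t}\mathcal E$ and use (8) and (10). The coefficient of $\|y\|_2^2$ is $2k\eta-3k\eta<0$, so
$$(1-\xi)\mathrm e^{2\sigma T}\mathcal E(T)\le(1+\xi)\mathcal E(0)+\Big(kC_1+\frac1{4k\eta}\Big)\|\varphi_\sigma\|_2^2.$$
Thus, for a constant $\Gamma_0$ independent of $\lambda$ and $\delta$,
$$\|s(T)\|^2\le\frac{1+\xi}{1-\xi}\,\frac{2\mathcal E(0)}{m_1}\mathrm e^{-2\sigma T}+2\sigma\Gamma_0^2\int_0^T\mathrm e^{-2\sigma(T-t)}\|\varphi\|^2dt.\tag{11}$$

*Step 2: speed bound.* Initially,
$$\sqrt{2\mathcal E(0)/m_1}\le V+\sqrt{m_2/m_1}\,(\lambda+\delta).$$
While $\|\dot q\|\le V_1$, the right side of (5) tends to zero uniformly as $\lambda,\delta\to0$. For small $\lambda$ and $\delta$, inequality (11) therefore gives
$$\|\dot q(T)\|\le\|s(T)\|+\lambda+\delta<V_1.$$
By continuity, the speed never reaches $V_1$, and (11) holds for all $T$. In addition, $\|u\|\le k\|H\|_1V_1\le U$.

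*Step 3: tracking error.* Let $S=\limsup\|s\|$. By (3), $S<\lambda$ implies $\limsup\|e\|\le S/\lambda$. In every case,
$$\limsup\lambda\|\operatorname{sat}(e)\|\le\min\{\lambda,S\},\qquad\limsup\|\dot e\|\le2S.$$
Substituting in (5) and (11),
$$S\le\Gamma_0\big[\theta_0+(2f+3cq_m+2m_2\lambda+2c\lambda)S\big].$$
For small $\lambda$ and $\delta$, this gives $S\le2\Gamma_0\theta_0$. Fix such a $\lambda$, and decrease $\delta$ until $2\Gamma_0\theta_0<\lambda$. The claim follows with $\Gamma=2\Gamma_0(2+1/\lambda)$. ∎

**Remark 1 (Knowledge and tools):** The law (9) uses no structure of $M,C,G,F$. Unlike the law in [1], it does use the servo model and the bounds $m_1,m_2,c$. Its analysis is in the spirit of integral quadratic constraints [12] and of dissipativity for slowly varying signals [13]. The fraction $2L/(1+L)$ is a form of the scattering transformation familiar from teleoperation [14].

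## IV. Limits of Structure-Free Control

We now show that adaptation and nonlinear action cannot overcome (2), apart from the gap stated in Theorem 2. Given a controller, we first construct a motion that defeats it, and then a plant that produces this motion.

### A. From motions to plants

Given $V,\delta>0$, choose
$$m\in(m_1,m_2),\qquad0<a<c/m,\qquad0<V_0<V\sqrt{m_1/m},\qquad\delta_0=\frac{\delta}{2m}.\tag{12}$$
The triple $(m,a,V_0)$ can be arbitrarily close to $(m_1,c/m_1,V)$. A *test motion* on $I=[0,T]$ or $I=[0,\infty)$ is a solution of
$$\dot q=v,\qquad\dot v=\bar p+w+d_0,\qquad\|v(0)\|=V_0.\tag{13}$$
Here $\bar p=Wu/m$, where $u$ is the controller's response to this same motion. The function $w$ is continuous, and
$$w\cdot v=0,\qquad\|w\|\le a\|v\|^2,\qquad\|d_0\|\le\delta_0.\tag{14}$$

**Lemma 2:** *Suppose that $v$ never vanishes and that $q:I\to\mathbb R^n$ is injective and proper. Then the test motion is the closed-loop motion, from a state of level $V$, of a plant in $\mathcal P_n(\delta)$. This plant has $G=F=0$, a smooth inertia $M=\mu(q)I$, and the Christoffel matrix of $M$ as $C$.*

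*Proof:* For a scalar inertia, a form also used in [10], the Christoffel matrix is
$$C(q,v)=\tfrac12\big[(\nabla\mu\cdot v)I+v\nabla\mu^T-\nabla\mu\,v^T\big].$$
Property 3 holds. The skew-symmetric part of the bracket has squared norm $\|\nabla\mu\|^2\|v\|^2-(\nabla\mu\cdot v)^2$, so $\|C\|=\frac12\|\nabla\mu\|\|v\|$. We therefore need $\|\nabla\mu\|\le2c$.

On the closed set $A=q(I)$, define the continuous field $\gamma=2mw/\|v\|^2$. It satisfies $\|\gamma\|\le2ma<2c$. Since $q$ is a $C^1$ embedding and $\gamma\perp v$, we have $\gamma(x)\cdot(x'-x)=o(\|x'-x\|)$ uniformly on compact subsets of $A$. This is the hypothesis of Whitney's $C^1$ extension theorem [15, Sect. 6.5]. It provides $\Psi\in C^1(\mathbb R^n)$ with $\Psi=0$ and $\nabla\Psi=\gamma$ on $A$.

Pick $c_1\in(2ma,2c)$. Take a locally finite family of smooth functions $\chi_l\ge0$, compactly supported in $\{\|\nabla\Psi\|<c_1\}$, whose sum is at most 1 and equals 1 on $A$. Set
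$$\Psi_1=\sum_l\chi_l\,\epsilon_l\tanh(\Psi/\epsilon_l).$$
Then $\Psi_1=0$ and $\nabla\Psi_1=\gamma$ on $A$. Everywhere,
$$|\Psi_1|\le\sup_l\epsilon_l,\qquad\|\nabla\Psi_1\|\le c_1+\sum_l\epsilon_l\sup\|\nabla\chi_l\|.$$
For small $\epsilon_l>0$, the function $\mu=m+\Psi_1$ satisfies the inertia, gradient and initial-energy bounds with a margin. Along the motion,
$$\mu\dot v+Cv=m\dot v-mw=p+md_0,$$
so (1) holds with $d=-md_0$, of norm at most $\delta/2$.

Finally, a $C^1$ function and its gradient can be approximated by a smooth function and its gradient within any positive continuous tolerance [16, Ch. 2]. Since $q$ is proper and $v,\dot v$ are locally bounded, we can smooth $\mu$ while keeping the bounds and changing $d=p-\mu\dot v-Cv$ by at most $\delta/2$. Set $d=0$ after the end of $I$. Uniqueness of the closed-loop solution completes the proof. ∎

### B. Bounded force

Assume $\omega_\pi<\infty$. The key object is a pulse on which commands issued after its start can do no net work.

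**Lemma 3:** *There is a Lipschitz function $\beta:[0,\infty)\to\mathbb R$, with $\beta$ and $\dot\beta$ exponentially decaying, such that $\beta(0)=0$, $\|\beta\|_2=1$, $\|\dot\beta\|_2=\omega_\pi$ and*
$$\int_0^\infty\beta\,Wu\,dt=0\qquad\text{for all scalar }u\in L^2[0,\infty).\tag{15}$$

*Proof:* Let $\beta$ have Laplace transform
$$\hat\beta(z)=a_0\frac{1+\Theta(z)}{z^2+\omega_\pi^2},$$
where $a_0>0$ normalizes $\|\beta\|_2$. This is a rational term plus a delayed rational term, each of relative degree two. The poles $\pm i\omega_\pi$ cancel in the sum. The regularity, the decay and $\beta(0)=0$ follow.

On the imaginary axis, $\Theta\overline{\hat\beta}=\hat\beta$. With $y=W_mu$, Parseval's identity turns the integral in (15) into
$$\frac1{2\pi}\int\hat\beta\,\hat y\,d\omega=\int\beta(t)y(-t)\,dt=0,$$
because both functions vanish at negative times. Also,
$$(\omega^2-\omega_\pi^2)|\hat\beta|^2=-a_0(1+\Theta)\overline{\hat\beta}=-2a_0\operatorname{Re}\hat\beta.$$
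The integral of the right side is $-4\pi a_0\beta(0)=0$. Hence $\|\dot\beta\|_2=\omega_\pi$. ∎

For a pure delay, $\beta$ is the classical half-sine extremal of [17]. Quotients of the same form are standard in de Branges' theory [18]. Define
$$\kappa_0=\int_0^\infty\|\beta\|_{L^2(t,\infty)}\,dt\quad\text{if }N\ge1,\qquad\kappa_0=\tau\quad\text{if }N=0.$$
For a finite force limit $U$, put $P=\|W\|_1U$, so that $\|p\|\le P$.

**Lemma 4:** *For every $\eta>0$, there are a dimension $n$, a constant $\iota_0>0$ and a rule that generates a $C^1$ unit vector $\nu(t)\in\mathbb R^n$ from past commands, with the following property. Whenever $\|u\|\le U$, for all $t\ge0$,*
$$\|\dot\nu\|\le\omega_\pi+\eta,\qquad\nu_n\ge\iota_0,\qquad\int_0^t\nu\cdot p\,dt'\ge-P(2\kappa_0+\eta+\eta t).\tag{16}$$
*The rule makes decisions only on a uniform time grid. If $N=0$, any $n\ge3$ can be used.*

*Proof:* *Case I: $N\ge1$.* For small $\iota>0$, choose a smooth $\tilde\beta$, compactly supported in some interval $(0,\ell)$, with
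$$\|(1+t)^2(\tilde\beta-\beta)\|_2+\|\dot{\tilde\beta}-\dot\beta\|_2\le\iota.$$
For small $\Delta>0$, let $n=\lceil\ell/\Delta\rceil+1$. For $j\in\mathbb Z$, define the pulse
$$x_j(t)=\sqrt\Delta\,\tilde\beta(t-j\Delta)E_{l(j)},\qquad l(j)=1+(j\bmod(n-1)),$$
where $E_1,\dots,E_n$ are the coordinate vectors. Pulses that overlap in time use different coordinates.

Let $x=\sum_j\varsigma_jx_j$, with $\varsigma_j=1$ for $j<0$. At time $j\Delta\ge0$, choose $\varsigma_j=\pm1$ so that
$$\varsigma_j\int_0^\infty x_j\cdot W(u1_{[0,j\Delta]})\,dt\ge0.\tag{17}$$
Whatever the signs, $\|x\|^2$ and $\|\dot x\|^2$ are Riemann sums. As $\Delta\to0$, they converge uniformly in time to $\|\tilde\beta\|_2^2$ and $\|\dot{\tilde\beta}\|_2^2$.

Fix $t$ and let $p^t=W(u1_{[0,t]})$. This equals $p$ on $[0,t]$ and is bounded by $P$. For $0\le j\Delta\le t$, let $u_j$ be coordinate $l(j)$ of $u1_{[0,t]}$, restricted to $(j\Delta,j\Delta+\ell]$. Later commands do not affect the support of $x_j$. By (15) and (17),
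$$\varsigma_j\int_0^\infty x_j\cdot p^t\,dt'\ge-\iota\sqrt\Delta\,\|W\|_1\|u_j\|_2.$$
Since $\sum_j\|u_j\|_2^2\le U^2t$, the Cauchy-Schwarz inequality bounds the sum of these integrals below by $-\iota P(t+\Delta)$.

This sum differs from $\int_0^tx\cdot p$ by two terms: the contribution of pulses begun before time $0$, and the tails after time $t$. With $t_0=0$ and $t_0=t$ respectively, each is at most
$$P\int_0^\ell\Big(\Delta\sum_{j\Delta\le t_0}\tilde\beta(t_0+t'-j\Delta)^2\Big)^{1/2}dt'$$
in absolute value. As $\Delta\to0$, this converges uniformly in $t_0$ to
$$P\int_0^\ell\|\tilde\beta\|_{L^2(t',\infty)}dt'\le P(\kappa_0+\iota).$$
Finally, set $\nu=(x+\iota E_n)/\|x+\iota E_n\|$. Then $\|\nu-x\|=O(\iota)$, $\|\dot\nu\|\le\omega_\pi+O(\iota)$ and $\nu_n\ge\iota/2$. Taking $\iota$ and then $\Delta$ small proves (16).

*Case II: $N=0$.* Here $\omega_\pi=\pi/\tau$. Let $\Delta=\tau/2$. Choose a nondecreasing $C^1$ map $\psi$ of $[0,\Delta]$ onto $[0,\pi/2]$, with $\dot\psi\le\omega_\pi+\eta$ and $\dot\psi=0$ at the endpoints. Replace $\sqrt\Delta\,\tilde\beta$ by the pulse equal to $\sin\psi(t)$ on $[0,\Delta]$ and to $\cos\psi(t-\Delta)$ on $[\Delta,\tau]$. Let the pulses alternate between two coordinates.

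Then $\|x\|=1$ and $\|\dot x\|\le\omega_\pi+\eta$. Commands issued after a pulse begins arrive after it ends, so (17) makes each full pulse integral nonnegative. The two boundary terms are at most $P\tau$ each. Define $\nu$ as before. ∎

**Theorem 2:** *Let $\omega_\pi<\infty$, $U<\infty$ and $\delta>0$, and suppose that*
$$V>V^*+\kappa U,\qquad\kappa=\frac{\|W\|_1}{m_1}\Big(2\kappa_0+\frac1{\omega_\pi}\Big).$$
*There is a dimension $n$ such that, for every controller with force limit $U$, some plant in $\mathcal P_n(\delta)$ and some initial state of level $V$ give $\|\dot q(t)\|\to\infty$. If $N=0$, this holds for every $n\ge3$.*

*Proof:* Write $\bar P=P/m$ and $\Omega=\omega_\pi+\eta$. By the assumption on $V$, we can choose the constants (12) and $\eta>0$ so that
$$V_0-\bar P(2\kappa_0+\eta)\ge\frac\Omega a+\frac{\bar P}\Omega,\qquad\eta\bar P<\delta_0.\tag{18}$$
Take $\nu$ from Lemma 4. Let $\Pi$ be the orthogonal projection onto $v^\perp$, and let $A=\dot\nu\nu^T-\nu\dot\nu^T$. In (13), use
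$$v(0)=V_0\nu(0),\qquad d_0=\delta_0\nu,\qquad w=Av+w_1,\qquad w_1=\frac{\bar P\,\Pi\nu}{\max\{\|\Pi\nu\|,\iota_0/4\}}.$$
The motion is constructed step by step as long as $v\ne0$, and $w$ is continuous and orthogonal to $v$.

Since $\nu\cdot Av=-\dot\nu\cdot v$ and $\nu\cdot w_1\ge0$, we have $\frac d{dt}(\nu\cdot v)\ge\nu\cdot\bar p+\delta_0$. By (16) and (18),
$$\|v(t)\|\ge\nu\cdot v\ge\frac\Omega a+\frac{\bar P}\Omega+(\delta_0-\eta\bar P)t.$$
Thus the motion exists for all time and its speed diverges. Also $\|w\|\le\Omega\|v\|+\bar P\le a\|v\|^2$, so (14) holds.

Let $\alpha$ be the angle between $\nu$ and $v$, so that $\|\Pi\nu\|=\sin\alpha$. Then
$$\frac d{dt}\cos\alpha=\frac{\Pi\nu\cdot(\bar p+\delta_0\nu+w_1)}{\|v\|},$$
which is nonnegative whenever $\sin\alpha\ge\iota_0/4$. Since $\alpha(0)=0$, the angle stays acute with $\sin\alpha\le\iota_0/4$. It follows that $v_n\ge\iota_0\|v\|/2$. Hence $q_n$ increases strictly to infinity, and $q$ is injective and proper. Lemma 2 completes the proof. ∎

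### C. Unlimited force

A large command can temporarily lower the speed, and with it the rate at which the plant can turn. With a delay, this does not remove the limit.

**Theorem 3:** *Let $\tau>0$, $\delta>0$ and $V_\tau=\pi m_1/(c\tau)$. Suppose that either*

*(a) $V\ge200V_\tau$ and $n\ge3$; or*

*(b) $V>V_\tau$, and $n$ is even and sufficiently large in terms of $m_1,m_2,c,\tau,V,\delta$.*

*Then, for every controller, with no limit on force, and every $R$, there are a plant in $\mathcal P_n(\delta)$ and an initial state of level $V$ for which $\|\dot q\|$ exceeds $R$.*

*Proof:* Divide time into blocks $[jT,(j+1)T]$ with $T=\tau/2$. At time $jT$, the force on blocks $j$ and $j+1$ is already determined. On block $j$ we use local time $t\in[0,T]$ and set
$$w=\min\{\dot\psi_j(t),a\|v\|\}\,J_jv.\tag{19}$$
Here $J_j$ is skew-symmetric of norm 1, and $\psi_j$ is a nondecreasing $C^1$ map onto $[0,\pi/2]$ whose derivative vanishes at the endpoints. This $w$ is continuous and always satisfies (14). We will choose $\|d_0\|\le\delta_0/2$.

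The remaining disturbance is used to make the path injective. Having computed a block, add $\frac12t^2\zeta$ to $q$ on it, recompute $w$ by (19), and absorb the residual in $d_0$. For small $\zeta\in\mathbb R^n$, the bound $\|d_0\|\le\delta_0$ holds, and the committed force is unchanged. A self-intersection involving the new piece determines $\zeta$ as a locally Lipschitz function of the two times involved. A zero of $v$ determines it as such a function of one time. Since $n\ge3$, these values of $\zeta$ form a null set, which we avoid.

Lemma 2 then applies to any finite number of blocks. It remains to make the speed unbounded.

*Case (a).* Since $200\pi>600$, we can choose (12) and $\rho_0$ with $600/(a\tau)<\rho_0<V_0$. Take $0<\delta_1\le\delta_0/2$ with $\delta_1T\le\rho_0/50$, and let $\rho_j=\rho_0+j\delta_1T/2$. Identify the first two coordinates with $\mathbb C$. Let $\bar v_j(t)$ be the planar part of $v(jT)+\int_0^t\bar p$ on block $j$.

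We maintain the following property. For some planar unit vector $\nu$, the open set
$$S=\{t\in(0,T):\nu\cdot\bar v_j(t)>\rho_j\}$$
has measure at least $T/2$. This holds for $j=0$ if $v(0)$ is planar, since $p=0$ before time $\tau$.

Each point of the half-plane $\nu\cdot x>\rho_j$ has the form $\rho_j\nu\,\mathrm e^{\xi}$, with $\operatorname{Re}\xi>0$ and $|\operatorname{Im}\xi|<\pi/2$. Tile this half-strip by squares of side $\pi/10$, and let $x_l$ be the images of their centers. Since $\mathrm e^{\pi\sqrt2/20}-1<1/4$, the discs $|x-x_l|<|x_l|/4$ cover the half-plane. Moreover,
$$\sum_l\frac{3\pi}{2a|x_l|}=\frac{3\pi}{2a\rho_j}\cdot\frac{10}{2\sinh(\pi/20)}\le\frac{150}{a\rho_j}<\frac T2.$$
Hence, for one center $x_*$, the open set
$$S'=\{t\in S:|\bar v_j(t)-x_*|<|x_*|/4\}$$
has measure greater than $3\pi/(2a|x_*|)$. We can therefore choose $\psi=\psi_j$ with $\dot\psi$ supported in $S'$ and $\dot\psi\le a|x_*|/3$.

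Let $J_j$ act as $\pm i$ on the plane and as zero on its complement, and let $d_0=\delta_1\mathrm e^{\pm i\psi}\nu$. If the minimum in (19) equals $\dot\psi$, the planar velocity is $\bar v_j+b_\pm$, where
$$\dot b_\pm=\pm i\dot\psi(\bar v_j+b_\pm)+\delta_1\mathrm e^{\pm i\psi}\nu,\qquad b_\pm(0)=0.$$
For this linear equation, variation of constants gives
$$|x_*+b_\pm-\mathrm e^{\pm i\psi}x_*|\le\frac\pi8|x_*|+\delta_1T.$$
On $S'$, we thus have
$$|\bar v_j+b_\pm|\ge\Big(1-\frac\pi8-\frac14-\frac1{50}\Big)|x_*|>\frac{|x_*|}3.\tag{20}$$
So the minimum does equal $\dot\psi$, for both signs. The same formula gives
$$b_+(T)-b_-(T)=2i\Big(\int_0^T\dot\psi\sin\psi\;\bar v_j\,dt+\delta_1T\nu\Big).$$
The weight $\dot\psi\sin\psi$ has integral 1 and is supported in $S$. Since the force on the next block is the same for both signs,
$$(i\nu)\cdot\bar v^{\,+}_{j+1}(t)+(-i\nu)\cdot\bar v^{\,-}_{j+1}(t)\ge2(\rho_j+\delta_1T)\qquad\text{for all }t.$$
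One of the two terms is at least $\rho_j+\delta_1T$ on a set of measure at least $T/2$. Choose that sign, and take $\|\zeta\|<\delta_1/2$. The property then holds for $j+1$. By (20), the speed on block $j$ reaches $\rho_j/3-\delta_1T$, which tends to infinity.

*Case (b).* Choose (12), $\Omega>\pi/\tau$ and $\eta\in(0,1)$ so that
$$V_1=\Omega/a,\qquad\rho=(1-\eta)V_0-V_1>0.$$
Use the same $\psi$ on all blocks, with $\dot\psi\le\Omega$. Put
$$\lambda=\frac{\delta_0}{2\rho},\qquad\gamma=\frac{(1-\mathrm e^{-\lambda T})\rho}6,\qquad\epsilon=\frac1{\eta^2(n-1)},$$
and take an even $n\ge4$ such that $4\epsilon T\Omega V_1\le\gamma$.

The matrices $J_j$ will be orthogonal and skew-symmetric. Call a pair $(x,x')$ *good* for such a matrix $J$ if $|x\cdot Jx'|\le\eta\|x\|\|x'\|$. A good pair satisfies
$$\|x+Jx'\|^2\ge(1-\eta)(\|x\|^2+\|x'\|^2).\tag{21}$$
If $J$ is conjugated by a uniformly random orthogonal matrix, then $Jx'$ is uniform on a sphere in $x'^\perp$. By Chebyshev's inequality, each fixed pair fails to be good with probability at most $\epsilon$.

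Introduce an auxiliary velocity $y$ that obeys $\dot y=\dot\psi J_jy+\bar p$ on block $j$. It starts the block at $y_j$, with $y_0=v(0)$. Since $J_j^2=-I$, we have $y=X_j+J_jY_j$, where
$$X_j(t)+iY_j(t)=\mathrm e^{i\psi(t)}\Big(y_j+\int_0^t\mathrm e^{-i\psi}\bar p\Big)\in\mathbb C^n.$$
The real vectors $X_j,Y_j$ do not depend on $J_j$. With $Z_j(t)=y_j+\int_0^t\bar p\cos\psi$ and $z_j=Z_j(T)$,
$$\|X_j\|^2+\|Y_j\|^2\ge\|Z_j\|^2,\qquad Y_j(T)=z_j.\tag{22}$$
At the end of the block, let $y$ jump by a vector of length $\gamma$:
$$y_{j+1}=X_j(T)+J_jz_j^+,\qquad z_j^+=z_j+\gamma z_j/\|z_j\|.$$
Then $Z_{j+1}(t)=B_j(t)+J_jz_j^+$, where $B_j(t)=X_j(T)+\int_0^t\bar p\cos\psi$ and the integral is taken on block $j+1$. The function $B_j$ is known at time $jT$ and does not depend on $J_j$.

By Fubini's theorem, we can choose $J_j$ so that both $(X_j(t),Y_j(t))$ and $(B_j(t),z_j^+)$ are good outside a set of $t$ of measure at most $2\epsilon T$. Replacing $J_j$ by $-J_j$ preserves this, so we may also require $B_j(T)\cdot J_jz_j^+\ge0$. Then $\|z_{j+1}\|\ge\|z_j\|+\gamma$. Since $Z_0\equiv v(0)$, we obtain $\|z_j\|\ge V_0+j\gamma$. Combining (22) with (21) for $J_j$ and $J_{j-1}$ gives
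$$\|y\|\ge(1-\eta)(V_0+j\gamma)\ge V_1+\rho\tag{23}$$
on block $j$, outside a set of measure at most $4\epsilon T$.

It remains to keep $v$ close to $y$. Let $\tilde v=v-y$ and $d_0=-\lambda\tilde v$. Then
$$\dot{\tilde v}=\dot\psi J_j\tilde v-\lambda\tilde v+(w-\dot\psi J_jv).$$
The last term has norm at most $\Omega V_1$ and vanishes when $\|v\|\ge V_1$. While $\|\tilde v\|\le\rho$, it therefore vanishes wherever (23) holds. If $\|\tilde v\|\le\rho/2$ at the start of a block, then throughout the block
$$\|\tilde v(t)\|\le\mathrm e^{-\lambda t}\rho/2+\gamma<\rho.$$
In particular $\|d_0\|\le\delta_0/2$. Take $\|\zeta\|T\le\gamma$. After this perturbation and the jump of $y$, the next block starts with
$$\|\tilde v\|\le\mathrm e^{-\lambda T}\rho/2+3\gamma=\rho/2.$$
By induction $\|\tilde v\|<\rho$ at all times, and (23) shows that the speed is unbounded. ∎

Theorems 1–3 together answer the problem of Section II.

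**Corollary 1:** *For every servo in Section II:*

1. *If $U<\infty$ and $\omega_\pi<\infty$, then $V^*\le V_{\max}(U)\le V^*+\kappa U$.*
2. *If $U<\infty$, then $V_{\max}(U)=\infty$ if and only if $\tau=0$ and $N\le1$.*
3. *If $\tau>0$ and $N=0$, then for every $U\in(0,\infty]$,*
$$V_{\max}(U)=\frac{\pi m_1}{c\tau}.$$
*The critical kinetic energy is then $\pi^2m_1^3/(2c^2\tau^2)$.*

**Remark 2 (Scope of the converse):** The plant is chosen after the controller, and it carries a small nonzero disturbance. Theorem 2 gives one plant with a divergent motion. In Theorem 3 the plant also depends on $R$, so what fails is a bound valid over the class. The exact value in Corollary 1 refers to all dimensions together. For a fixed $n\ge3$ with $\tau>0$ and $N=0$, the theorems place the limit between $V^*$ and $\min\{V^*+\kappa U,\,200V^*\}$.

## V. Application to Autopilot Loops

Table I lists the crossover frequency for common servo models. Minimum-phase lags of any order leave it unchanged.

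**Table I.** Crossover frequency in $V^*=m_1\omega_\pi/c$.

| Nonminimum-phase part of the servo | $\omega_\pi$ |
|---|---|
| None, or one zero | $\infty$ |
| Two zeros $\zeta_1,\zeta_2$ | $\sqrt{\zeta_1\zeta_2}$ |
| Delay $\tau$ | $\pi/\tau$ |
| Delay $\tau$ and one zero $\zeta_1$ | root of $\omega\tau+2\arctan(\omega/\zeta_1)=\pi$ |

In particular, replacing a delay by its first-order all-pass Padé approximant hides the limit entirely. The second-order approximant gives $\sqrt{12}/\tau$ in place of $\pi/\tau$.

For a pure delay, the law (9) reads
$$u=-Q\Big[u(\cdot-\tau)+2k\Big(1+\frac{z^2}{\Omega^2}\Big)s\Big],\qquad Q(z)=\frac{(1-\varepsilon)\mathrm e^{-\varepsilon z}}{(1+\varepsilon z)^3}.$$
The same proper scalar filter acts in each channel, and no acceleration is measured. By comparison, the plain law $u=-ks$ corresponds to $\operatorname{Re}K(i\omega)=\cos\omega\tau$, which stops dissipating at half the crossover frequency.

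The smallness condition of Theorem 1 is relative to the servo. Fix arbitrary $g,f,\bar d,q_m,q_{mm}$ and consider the faster servo $W(\chi z)$. In the time $t/\chi$, these constants become $\chi^2g$, $\chi f$, $\chi^2\bar d$, $\chi q_m$ and $\chi^2q_{mm}$, while $m_1,m_2,c$ are unchanged. For each $V<V^*$ and all small $\chi$, the rescaled law therefore tracks from level $V/\chi$, with force at most $U/\chi^2$ and
$$\limsup_{t\to\infty}\|e\|\le\Gamma\theta_0\chi^2.$$

Finally, when $\tau>0$ the adaptive law of [1] is a controller in the sense of Section II. By Theorem 3(a), neither it nor any redesign can bound the speed over the class from all initial levels, already with three degrees of freedom.

## VI. Conclusions and Future Work

For fully actuated EL systems known only through Properties 1–3, any delay makes an a priori bound on the initial energy unavoidable for guarantees over the class. With bounded force, two right-half-plane servo zeros have the same effect. The bound is set by the phase crossover of the all-pass part of the servo: exactly for delayed minimum-phase servos, and up to a term proportional to the force limit in general. Under small forcing, a linear filter on a boundary-layer sliding variable reaches every level below $V^*$.

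Open questions include the exact constant in a fixed low dimension, and the effect of large forces when the servo has right-half-plane zeros. Servos that are uncertain or differ between channels are also not covered here.
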